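# The Degree of an Irreducible PCFG and the Maximal Parsing Performance of Non-Terminally Separated Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unambiguous $k,l$-Non-Terminally Separated ($k,l$-UNTS) grammars form a hierarchy of PAC-learnable classes. We study how well the whole hierarchy can parse the sentences of a probabilistic context-free grammar (PCFG), letting first the sentence length and then $k$ and $l$ grow. We assume that the PCFG is irreducible: strongly connected, non-linear, without unary or empty rules, and with at least two sentences of every large length. We show that it has an integer invariant, its degree $d$, and that the hierarchy attains at least $1/d$ of the best possible $F_1$, labeled or unlabeled. If the PCFG is also unambiguous and binary, the maximal labeled $F_1$ is exactly $1/d$. It can be 100%, 50%, 33.3%, and so on, but nothing in between. A single string that satisfies the NTS condition forces $d=1$. We also prove that it is undecidable whether the hierarchy reaches the optimum on a possibly ambiguous irreducible PCFG, and whether a deterministic context-free language is NTS or Church-Rosser congruential.

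## 1 Introduction

Grammatical inference looks for classes of grammars that can be learned and that come close to natural language. Non-Terminally Separated (NTS) grammars [3] are a candidate, because the unambiguous ones (UNTS) are PAC-learnable under conditions on the distribution [4].

Luque and Infante-Lopez [14] proposed to measure closeness by the best parsing score that any grammar of a class can obtain on a gold treebank. They showed that their Unambiguous Weakly NTS (UWNTS) grammars cannot exceed an unlabeled $F_1$ of 76.1% on the WSJ10. They also introduced a learnable hierarchy of more expressive classes, the $k,l$-UNTS grammars, where constituency may depend on $k$ letters to the left and $l$ letters to the right [15].

A finite treebank cannot bound this hierarchy, because a long enough context shows the whole sentence. In this work, we take the treebank to be generated by a PCFG, and we ask what bounded contexts can achieve on sentences much longer than the contexts.

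For irreducible PCFGs, the answer is governed by one integer $d$, which we call the degree. In the unambiguous case, a typical two-way infinite text has exactly $d$ parses of positive probability. They are equally likely, and no two share a labeled constituent. If the PCFG is moreover binary, the maximal labeled $F_1$ of the hierarchy is exactly $1/d$. So, if some level of the hierarchy scores 51% in the limit of long sentences, higher levels approach 100%.

For every irreducible PCFG, ambiguous or not, the hierarchy obtains at least $1/d$ of the score of the best parser of any kind. The degree is 1 as soon as one string satisfies the NTS condition. In this limit, one instance of the condition is worth as much as all of them.

Finally, we prove negative results. It is undecidable whether the hierarchy reaches the optimum on a given irreducible PCFG. If we ask for the exact language instead of a good score, the hierarchy misses some NTS languages. It is also undecidable whether a deterministic context-free language is UNTS, NTS or Church-Rosser congruential. The last case is listed as an open problem in [11, Sect. 5.11].

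## 2 Notation and Definitions

A *bracket* is a triple $\sigma=(i,j,X)$ with $j-i\ge2$. It has label $X$, and its span covers the letters $i,\dots,j-1$. A *bracketing* is a set of brackets whose spans are distinct and do not cross. A *parser* maps each sentence of its domain to a bracketing that includes the full span.

An unambiguous grammar is used as a parser by bracketing its constituents. The label of a span may be any function of the set of non-terminals that the tree places on it. In the *unlabeled* evaluation, labels are ignored.

### 2.1 $k,l$-UNTS Grammars

A grammar is NTS if $X\Rightarrow^*\alpha\beta\gamma$ and $Y\Rightarrow^*\beta$ imply $X\Rightarrow^*\alpha Y\gamma$. It is weakly NTS if the start symbol $S$ occurs in no right side and the implication holds for $Y\ne S$. We use the version of the hierarchy that sees the sentence edges, written $k,l$-UNTS$^{\le}$ in [15].

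**Definition 1.** *Add to a grammar the new start rule $S'\to\bullet^kS\,\bullet^l$, where $\bullet$ is a new letter. The grammar is $k,l$-NTS if, whenever $xYy$ occurs in a sentential form with $x,y$ terminal strings of lengths $k,l$,*
$$X\Rightarrow^*\alpha x\beta y\gamma\ \text{ and }\ Y\Rightarrow^*\beta\quad\text{imply}\quad X\Rightarrow^*\alpha xYy\gamma .$$
*It is $k,l$-UNTS if it is also unambiguous.*

The *$k$-pattern* of a span of $w$ is $(x,u,y)$, where $u$ is the covered string and $x,y$ are the $k$ letters on each side of it in $\bullet^kw\,\bullet^k$. A parser is *$k$-local* if the $k$-pattern of a span determines whether it is bracketed, and with which label. The next lemma adapts Theorem 1 of [14], and lets us forget the grammars.

**Lemma 1.** *A $k,l$-UNTS grammar is a $\max(k,l)$-local parser, and a UWNTS grammar is a 1-local parser. Conversely, for $k\ge1$, a $k$-local parser agrees with some $k,k$-UNTS grammar on any finite set of sentences.*

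*Proof.* Suppose that $u$ is a $Y$-constituent in context $(x,y)$. Apply Definition 1 with $X=S'$ to another occurrence of $xuy$. We get a tree where that $u$ is a $Y$-constituent, and it is the only tree. For UWNTS grammars the same argument applies to proper occurrences, and the 1-pattern tells whether an occurrence is proper.

For the converse, take a non-terminal $[x,u,y]$ for each pattern bracketed in the given sentences. Its only rule lists the maximal brackets strictly inside $u$ and the remaining letters. This is well defined, because $xuy$ determines all the inner patterns. Add $S\to[\bullet^k,w,\bullet^k]$ for each sentence $w$. The grammar is unambiguous and returns the required bracketings.

The symbol $Y=[x,u,y]$ occurs only in context $(x,y)$. Suppose that $X\Rightarrow^*\alpha x\beta y\gamma$ and $Y\Rightarrow^*\beta$. Extend the first derivation to the tree of a sentence. There $\beta$ covers a span with pattern $(x,u,y)$, so this span is a node labeled $Y$, lying at or above the symbols of $\beta$. Cutting at that node gives $X\Rightarrow^*\alpha xYy\gamma$. The case $Y=S$ is immediate. □

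### 2.2 Irreducible PCFGs

**Definition 2.** *A PCFG $G=\langle\Sigma,N,S,P\rangle$, with positive rule probabilities and no useless symbols, is* irreducible *if:*

1. *every right side has at least two symbols, and some right side has at least two non-terminals;*
2. *every non-terminal is reachable from every other one;*
3. *there are at least two sentences of every sufficiently large length.*

*It is* binary *if every right side has exactly two symbols.*

As in [14], the letters can be thought of as POS tags, so that the non-terminals are the phrasal categories. We identify a tree of $G$ with its bracketing, and the *length* of a node is the length of its yield.

Let $T_n$ be a tree of $G$ conditioned on having $n$ letters. For a parser applied to its yield, let $H$, $\hat K$ and $K$ be the expected numbers of hits, proposed brackets and gold brackets. The micro-averaged score is $F_1=2H/(\hat K+K)$. Note that $K\ge cn$ for a constant $c>0$.

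**Definition 3.** *$\mathrm{Opt}_n$ is the maximal $F_1$ of all parsers on $T_n$, and $\mathrm{Max}_{k,n}$ is that of the $k$-local parsers. The hierarchy has* maximal performance *$a$ if*
$$\lim_k\liminf_n\mathrm{Max}_{k,n}=\lim_k\limsup_n\mathrm{Max}_{k,n}=a .$$
*It* reaches the optimum *if $\lim_k\limsup_n(\mathrm{Opt}_n-\mathrm{Max}_{k,n})=0$.*

By Lemma 1, $\mathrm{Max}_{k,n}$ is the best score of a $k,k$-UNTS grammar that accepts the sentences of length $n$.

We need the limit of $T_n$ as seen from a typical letter, an object introduced for random trees by Aldous [1]. An *infinite tree* is a derivation tree with yield $w\in\Sigma^{\mathbb Z}$, in which every node has finite length and every finite set of letters lies below some node. For a finite tree $t$, let $P(t)$ be the product of its rule probabilities.

Let $g_X(z)=\sum_tP(t)z^{|t|}$, summed over the trees with root $X$, where $|t|$ is the length. The rules give a polynomial system for these series. Let $M(z)$ be its Jacobian matrix at the solution. For an irreducible PCFG, the Drmota–Lalley–Woods theorem ([5], [7, Theorem VII.6]) gives the following:

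- The $g_X$ have a common radius $\rho$, which is their only singularity on $|z|=\rho$.
- Near $\rho$, they are analytic functions of $\sqrt{1-z/\rho}$ with negative linear coefficient.
- $M(\rho)$ has spectral radius 1.

Multiply the probability of each rule $X\to\alpha$ by $\prod_{s\in\alpha}g_s(\rho)/g_X(\rho)$, where $g_a(z)=z$ for letters. This does not change the law of $T_n$. So we assume from now on that $\rho=1$ and $g_X(1)=1$. A random tree with root $X$ is then finite, and has length $n$ with probability asymptotic to a positive constant times $n^{-3/2}$.

**Lemma 2.** *There are numbers $\lambda_X>0$ and a shift-invariant law $\mu$ on infinite trees such that, for every finite tree $t$ with root $X$ and every position $i$,*
$$\mu(t\text{ occurs at }i)=\lambda_XP(t).\tag{1}$$
*The letters and brackets within any fixed distance of a uniformly chosen letter of $T_n$ converge in law to those of $\mu$. The expected number of brackets of $T_n$ longer than $\ell$, divided by $n$, has a limit that tends to 0 as $\ell\to\infty$.*

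*Proof.* The series that counts the trees with root $S$ and one unexpanded leaf $X$ is $C_X(z)=(I-M(z))^{-1}_{S,X}$. If $|z|\le1$ and $z\ne1$, then all $|g_X(z)|<1$ by conditions 2 and 3. By condition 1, $|M(z)|\le M(1)$ with some strict entry, so $I-M(z)$ is invertible.

Near 1, the Perron eigenvalue of $M(z)$ is $1-c\sqrt{1-z}+O(|1-z|)$ with $c>0$. So $C_X(z)$ is asymptotic to a constant times $\lambda_X(1-z)^{-1/2}$, where $\lambda$ is the positive left eigenvector of $M(1)$.

Apply singularity analysis [7, Chap. VI] to $C_X(z)P(t)z^{|t|}$ and to $C_X(z)P(X\to\alpha)\prod_{s\in\alpha}g_s(z)$. With $\lambda$ suitably scaled, the expected number of occurrences per letter in $T_n$ tends to $\lambda_XP(t)$ for a subtree $t$, and to $\lambda_XP(X\to\alpha)$ for a rule. Hence the long brackets have limiting density $\sum_X\lambda_X\Pr_X(|t|>\ell)$, which proves the last claim.

Now build $\mu$ upwards from letter 0:

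- Choose a rule $X\to\alpha a\beta$ with a marked letter, with probability $\lambda_XP(X\to\alpha a\beta)$. These numbers sum to 1, because each letter of $T_n$ comes from one rule.
- From a node labeled $X$, take an *upward step* to a parent rule $Y\to\alpha X\beta$ with that $X$ marked, with probability $\lambda_YP(Y\to\alpha X\beta)/\lambda_X$.
- Expand all the other non-terminals as independent random trees.

The labels of the ancestors form an irreducible Markov chain, and siblings are added infinitely often on both sides. So the result is an infinite tree, and (1) holds whenever $t$ covers letter 0.

For each $j$, the subtree at the $j$-th ancestor of a uniform letter of $T_n$ therefore converges in law to that of $\mu$. This gives the stated convergence. Shift invariance follows from the uniform choice of the letter, and it extends (1) to all positions. □

By (1), given that a bracket labeled $X$ belongs to the tree, the part above it is produced by upward steps from $X$, independently of the part below it.

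**Lemma 3.** *The law $\mu$ is ergodic.*

*Proof.* Let $f_t$ be the limiting frequency of occurrences of $t$ at positive positions. It exists by Birkhoff's theorem. It is unchanged if the subtree at an ancestor of letter 0 is replaced. So its conditional mean, given the subtree at the $j$-th ancestor, is $\phi(X_j)$, where $X_j$ is the label of that ancestor and $\phi$ does not depend on $j$.

By martingale convergence, $\phi(X_j)\to f_t$. Every label is visited infinitely often, so $\phi$ and $f_t$ are constant. Thus an invariant event is independent of each event "$t$ occurs at $i$". It is then independent of the subtree at every ancestor, and hence of itself. □

## 3 The Degree and Its Relationship to the Precision

In this section, $G$ is irreducible, $T$ has law $\mu$, and $w$ is the yield of $T$. Statements about them hold almost surely. We compare an observer who sees only $w$ with one who also sees the largest constituents.

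Let $\mathcal G_m$ be the $\sigma$-field generated by $w$, the nodes longer than $m$, and their children. These fields decrease to a shift-invariant field $\mathcal G_\infty$. For a bracket $\sigma$, define
$$p(\sigma)=\mu(\sigma\in T\mid w),\qquad p_m(\sigma)=\mu(\sigma\in T\mid\mathcal G_m)\quad(m\le\infty).$$
By backward martingale convergence, $p_m(\sigma)\to p_\infty(\sigma)$ in $L^1$.

If $\sigma$ has length at most $m<\infty$, then $p_m(\sigma)$ is found by taking the highest node of length at most $m$ that covers its span, and conditioning a random tree on that label and yield. It is 0 if there is no such node. The same formula gives the corresponding conditional probability in $T_n$.

We call $\Phi=(p_\infty(\sigma))_\sigma$ the *reading* of the text. If $G$ is unambiguous, every $\mathcal G_m$ determines $T$, so the reading is just the tree. The key fact is that the text and one correct bracket determine the whole reading.

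**Lemma 4.** *If $A\in\mathcal G_\infty$ and $\sigma$ is a bracket, then $\mu(A\mid w,\ \sigma\in T)\in\{0,1\}$.*

*Proof.* We use the entropy method for random walks of Kaimanovich and Vershik [9], applied to the walk up the tree.

Start the upward chain from its stationary label distribution. Let $\xi_1,\xi_2,\dots$ be its steps, each consisting of the marked rule and the sibling trees. Let $\kappa_j$ consist of the label reached after $j$ steps and the two infinite strings outside that node. Let $s_j$ consist of that label and the numbers $a_j,b_j$ of letters added on the left and on the right in the first $j$ steps.

Sibling lengths have a finite moment of order $1/4$. By subadditivity, $E(a_j+b_j)^{1/4}=O(j)$, and so $E\log(1+a_j+b_j)=O(\log j)$. A random non-negative integer $a$ has entropy at most $2E\log(1+a)+O(1)$. Therefore
$$e_j:=\mathrm{Ent}(s_j\mid\kappa_0)=O(\log j).\tag{2}$$

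We make two observations.

First, given $(\kappa_0,s_j)$, the steps $\xi_{\le j}$ and $\xi_{>j}$ are independent. They are independent given the $j$-th label, and the remaining conditions concern each of them separately: $\xi_{\le j}$ must have the given initial label and produce two given finite strings, and $\xi_{>j}$ must produce two given infinite strings.

Second, for $1\le i<j$, knowing $(\kappa_0,\xi_{\le i})$ is the same as knowing $(\kappa_i,\xi_{\le i})$. Given $\kappa_i$, the later steps are independent of $\xi_{\le i}$. By stationarity, $\mathrm{Ent}(s_j\mid\kappa_0,\xi_{\le i})=e_{j-i}$.

Together they give the conditional mutual information
$$I(\xi_{\le i};\,s_j,\xi_{>j}\mid\kappa_0)=I(\xi_{\le i};\,s_j\mid\kappa_0)=e_j-e_{j-i}.$$
By (2), for fixed $i$ the infimum of this quantity over $j$ is 0.

Consider an event that is determined by $(\kappa_0,s_j,\xi_{>j})$ for every $j$. Given $\kappa_0$, it is independent of $\xi_{\le i}$ for every $i$. Its conditional probability is therefore 0 or 1. Every label has positive stationary probability, so this also holds when the chain starts from a fixed label.

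Now condition $\mu$ on $\sigma\in T$ and on the string covered by $\sigma$. Knowing $w$ is then the same as knowing $\kappa_0$. The event $A$ is unaffected by changes inside a node that preserve its label and yield. So it is determined by $(\kappa_0,s_j,\xi_{>j})$ for every $j$. □

**Theorem 1.** *For every irreducible PCFG there is an integer $d\ge1$, its* degree, *such that, given $w$, the reading is uniformly distributed over $d$ values. Each bracket has positive probability in at most one of them. In particular,*
$$\frac{p_\infty(\sigma)}{d}\ \le\ p(\sigma)\ \le\ \frac1d.\tag{3}$$
*If the PCFG is unambiguous, then $T$ given $w$ is uniform over $d$ trees, no two of which share a bracket.*

*Proof.* Apply Lemma 4 to the countably many events $\{p_\infty(\tau)<r\}$, with $\tau$ a bracket and $r$ rational. It shows that, given $w$ and $\sigma\in T$, the reading takes a single value. There are countably many brackets, and $T$ contains some of them. So the law of $\Phi$ given $w$ is purely atomic.

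The conditional probability of the atom that actually occurs is a shift-invariant function of $T$. By Lemma 3, it is a positive constant. All the atoms have this probability, so it equals $1/d$, where $d$ is their number.

Since $(w,\Phi)$ is $\mathcal G_\infty$-measurable, each atom $\varphi$ satisfies
$$\mu(\sigma\in T,\ \Phi=\varphi\mid w)=\varphi(\sigma)/d .$$
By the first paragraph, this is positive for at most one $\varphi$. Summing over the atoms gives (3). □

The *precision* of a labeled pattern $(x,u,y,X)$ is the probability under $\mu$ that $u$ is an $X$-constituent, given an occurrence of $xuy$. By Lemma 2, it is the limiting proportion of hits among the occurrences of the pattern.

**Corollary 1.** *Every labeled pattern has precision at most $1/d$. In particular, one pattern with precision above $1/2$ forces $d=1$. If $G$ is unambiguous, the supremum of the precisions is $1/d$.*

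*Proof.* A precision is a conditional mean of $p(\sigma)$, so (3) applies. As the contexts grow, these means converge to $p(\sigma)$. In the unambiguous case, $p(\sigma)=1/d$ whenever $\sigma\in T$. □

The second criterion does not depend on the probabilities.

**Corollary 2.** *Suppose that $xuy$ occurs in some sentence, that $X\Rightarrow^*u$, and that $Y\Rightarrow^*\alpha xuy\gamma$ implies $Y\Rightarrow^*\alpha xXy\gamma$ for all $Y\in N$ and $\alpha,\gamma\in\Sigma^*$. Then $d=1$.*

*Proof.* Let $A$ be the event that $xuy$ occurs at a fixed position. It has positive probability by (1). Let $\sigma$ be the bracket over this $u$ with label $X$. On $A$, the hypothesis gives $p_m(\sigma)>0$ once a node of length at most $m$ covers $xuy$.

Now $p_\infty(\sigma)=E[p_m(\sigma)\mid\mathcal G_\infty]$, so all the $p_m(\sigma)$ vanish wherever $p_\infty(\sigma)$ does. Hence $p_\infty(\sigma)>0$ on $A$. As $A$ depends only on $w$, all $d$ readings give positive probability to $\sigma$. By Theorem 1, $d=1$. □

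Corollary 2 applies to every irreducible NTS grammar, even an ambiguous one. It applies to smoothed binary grammars over two or more letters, where all the rules are present. It also applies to any irreducible grammar after adding a rule $X\to\#\#$, with a new letter $\#$ and any positive probability.

## 4 The Optimization of the $F_1$

In this section we first translate the degree into bounds for the $F_1$. Then we show that every degree occurs and that the bounds are attained. Finally, we show that reaching the optimum is undecidable.

### 4.1 Solving the Problem for Irreducible PCFGs

**Theorem 2.** *Let $G$ be an irreducible PCFG of degree $d$.*

*(a) For every $\varepsilon>0$ there is $k$ such that $\mathrm{Max}_{k,n}\ge\mathrm{Opt}_n/d-\varepsilon$ for all large $n$. This holds in the labeled and in the unlabeled evaluation.*

*(b) In the labeled evaluation, $\limsup_n\mathrm{Max}_{k,n}\le2/(d+1)$ for every $k$. If $G$ is binary, the bound is $1/d$.*

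*Proof.* (b) Fix $k$ and $\ell$. There are finitely many labeled $k$-patterns whose span has length at most $\ell$. By Lemma 2 and Corollary 1, the expected hits of each are at most $1/d$ of its expected occurrences, plus $o(n)$. The hits on longer spans are at most the number of long gold brackets. Letting $\ell$ grow, we get
$$H\le\hat K/d+o(n),\tag{4}$$
uniformly over the $k$-local parsers. Together with $H\le K$, this gives the first bound. If $G$ is binary, then $\hat K\le n-1=K$, which gives the second.

(a) We treat the labeled case. For the unlabeled one, replace each probability below by its sum over the labels.

Fix $\delta>0$. Choose $\ell$ so that the gold brackets longer than $\ell$ have density below $\delta$. Call a bracket *short* if its length is at most $\ell$. For short $\sigma$, let $q(\sigma)$ be the precision of its labeled $j$-pattern. Set $q(\sigma)=0$ if $\sigma$ is long or if its pattern has probability 0 under $\mu$. By martingale convergence, we can choose $j$ and $m\ge\ell$ so that
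$$\sum_\sigma E|q(\sigma)-p(\sigma)|<\delta,\qquad\sum_\sigma E|p_m(\sigma)-p_\infty(\sigma)|<\delta,\tag{5}$$
where the sums are over the short brackets that start at 0. By (3), the corresponding sum of $E\max(0,\,p_m(\sigma)/d-q(\sigma))$ is below $2\delta$. By Lemma 2, the same holds per letter in $T_n$ for large $n$.

Let $b^*$ be the output of an optimal parser for length $n$, with counts $H^*$ and $\hat K^*$. Put $\theta=\mathrm{Opt}_n/(2d)$, so that $H^*/d=\theta(\hat K^*+K)$. As $b^*$ depends only on the sentence, its expected short hits equal the expected sum of $p_m$ over its short brackets. Therefore
$$E\sum_{\sigma\in b^*}(q(\sigma)-\theta)\ \ge\ H^*/d-\theta\hat K^*-3\delta n\ =\ \theta K-3\delta n .$$

We now match this sum with a local parser. A tree can have any number $r$ of disjoint nodes labeled $S$. By condition 3, there are then $2^r$ distinct sentences of a common length. So there is a string $v$ whose probability of occurring at position 0 is positive and below $\delta/\ell^2$.

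Cut the text in front of each occurrence of $v$. By Lemma 3, the blocks between consecutive cuts are finite and cover the text. Choose $D$ so that the letters outside the blocks of length at most $D$ have density below $\delta/\ell$.

Inside each block of length at most $D$, select a bracketing made of short brackets that maximizes the sum of $q(\sigma)-\theta$. Break ties in a fixed order relative to the block. Let $\hat b$ be the union of these selections. After adding the full span, which changes the counts by at most 1, this is a $k$-local parser with $k=D+j+|v|$.

The expected number of short spans that lie inside no such block is below $2\delta n$. Each contributes at most 1 to the sum for $b^*$, and long brackets contribute at most 0. Hence
$$E\sum_{\sigma\in\hat b}(q(\sigma)-\theta)\ge\theta K-5\delta n .$$

As $\theta$ varies, only finitely many rules for selecting short brackets arise, so Lemma 2 applies to them uniformly. Under $\mu$, the expected hits of such a rule are given by $p$. By (5), its hits in $T_n$ are at least $E\sum_{\sigma\in\hat b}q(\sigma)-\delta n-o(n)$. Thus $H-\theta\hat K\ge\theta K-7\delta n$ for large $n$, and
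$$F_1\ \ge\ 2\theta-14\delta n/K\ =\ \mathrm{Opt}_n/d-O(\delta).\qquad\square$$

An unambiguous grammar has $\mathrm{Opt}_n=1$, so we obtain our main result.

**Theorem 3.** *On an unambiguous binary irreducible PCFG of degree $d$, the maximal labeled performance of the $k,l$-UNTS hierarchy is exactly $1/d$. On any irreducible PCFG of degree 1, the hierarchy reaches the optimum in both evaluations.*

On a finite treebank, choosing the best compatible substrings is NP-hard [14]. For the unambiguous binary PCFGs of Theorem 3, compatibility costs nothing in the limit. By Corollary 1, the maximal labeled $F_1$ equals the supremum of the precisions of single patterns.

### 4.2 Grammars of Every Degree

**Theorem 4.** *For every $d\ge1$ there is an unambiguous binary irreducible PCFG of degree $d$. There is also an unambiguous irreducible PCFG of degree $d$ on which the maximal unlabeled performance is exactly $1/d$.*

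*Proof.* Indices range over $0,\dots,d-1$ and are added modulo $d$. The start symbol is $X_0$, and the rules of each non-terminal are equally likely. The first grammar is
$$X_i\to aa\mid bX_{i+1}\mid cY_i,\qquad Y_i\to X_iX_i .$$
It is irreducible, and it is unambiguous because the first letter determines the rule. Adding 1 to all the indices preserves $w$ and, by (1), the law $\mu$. So no precision exceeds $1/d$. The string $aa$ after $b$ is always some $X_i$, so it has precision $1/d$. By Corollary 1, the degree is $d$.

The second grammar, $G_d$, has the rules
$$X_i\to0^i\,a\,0^{d-i}\ \mid\ 0^i\,bb\,0^{d-i}\ \mid\ 0^i\,(\,0^{d-j}X_jX_j\,0^j\,)\,0^{d-i},\qquad j=i+1\bmod d .$$
It is irreducible and unambiguous. Consecutive tokens $a$, $bb$, ( and ) are always separated by $d$ zeros. Adding 1 to the indices moves the brackets within the zeros, and it preserves $w$ and $\mu$. As before, the degree is $d$.

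Every occurrence of a yield of some $X_i$ is one of the $d$ possible placements of a gold node. The string determines $i$, and the $d$ placements cross each other. So the brackets that can be hits number at most $\min(\hat K,K)$ in expectation, and their labels are determined. Applying (4) to them gives $H\le\min(\hat K,K)/d+o(n)$ in the unlabeled evaluation. This bounds the $F_1$ by $1/d+o(1)$, and Theorem 2(a) gives the converse. □

### 4.3 Undecidability of Reaching the Optimum

**Theorem 5.** *Given a possibly ambiguous irreducible PCFG with rational probabilities, it is undecidable whether the hierarchy reaches the optimum. This holds in both evaluations, and it is also undecidable whether the degree is 1.*

*Proof.* Take an instance $h_0,h_1$ of Post's correspondence problem, with index letters $e$ and output letters that are all new. Add to $G_2$ the following rules, for $i,j,r\in\{0,1\}$:
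$$X_i\to0^i\,\langle\,A_{i+r,\,r}\,\rangle\,0^{2-i},\qquad A_{j,r}\to h_r(e)\,A_{j,r}\,e\ \mid\ h_r(e)\,[\,0^{2-j}X_j\,0^j\,]\,e .$$
Make the rules of each non-terminal equally likely. The grammar is irreducible. Exchanging the two values of $i$ and of $j$ still preserves $w$ and $\mu$.

Suppose that the instance has no solution. Then the text between matching angle brackets determines $r$. The grammar is unambiguous, and $\mathrm{Opt}_n=1$. By symmetry, $d\ge2$. Moreover, each token $a$ has two candidate spans, each with probability $1/2$ given $w$. Whatever a local parser decides about either span, it is wrong half of the time in the limit. These tokens have positive density, so the limiting $F_1$ is bounded away from 1, independently of $k$.

Suppose that $e_1\cdots e_m$ is a solution. Every occurrence of
$$\langle\,h_0(e_1\cdots e_m)\,[\,00a00\,]\,e_m\cdots e_1\,\rangle$$
can be parsed with either value of $r$, leaving the rest of the tree unchanged. One of the two parses makes $a00$ an $X_0$-constituent. By Corollary 2, $d=1$, and the hierarchy reaches the optimum. □

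## 5 Exact Generation of Languages

By Corollary 2 and Theorem 3, the unambiguous hierarchy reaches the optimal score on every irreducible NTS treebank. This section shows that the situation changes if we ask for the exact language.

**Theorem 6.** *Some NTS language is not $k,l$-UNTS for any $k,l$.*

*Proof.* The sentential forms of $S\to SS\mid aSb\mid bSa\mid ab\mid ba$ are the non-empty strings over $\{a,b,S\}$ with as many $a$'s as $b$'s. So this grammar is NTS. Suppose that its language has an unambiguous grammar that is a $k$-local parser.

All the yields of a non-terminal have the same difference between $a$'s and $b$'s. So the constituents in $a^*$ or $b^*$ have bounded length. In the tree of $a^nb^n$, the other constituents form a chain that grows by bounded amounts. For large $n$, some $a^ib^j$ with $i,j>k$ is therefore a constituent in context $(a^k,b^k)$. Likewise, some $b^{j'}a^{i'}$ with $i',j'>k$ is a constituent in context $(b^k,a^k)$.

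Let $m=\max(j,j')+k$. For large $n$, both patterns occur in the sentence $a^nb^ma^nb^{2n-m}$, at the two ends of $b^m$. They cross, because $m<j+j'$. This contradiction and Lemma 1 prove the theorem. □

A language is *congruential* if it is a finite union of classes of a finitely generated congruence. It is *Church-Rosser congruential* if the congruence can be generated by a finite confluent length-reducing rewriting system.

**Theorem 7.** *From a Turing machine one can compute a deterministic one-turn pushdown automaton whose language $L$ has the following properties.*

1. *If the machine halts, $L$ is UNTS, UWNTS and Church-Rosser congruential.*
2. *Otherwise, $L$ is not congruential, NTS, weakly NTS, or $k,l$-NTS for any $k,l$.*

*So, for each of these classes, it is undecidable whether a deterministic context-free language belongs to it.*

*Proof.* We encode computations by two context-free conditions, as in [8]. Let $C_0,C_1,\dots$ be the configurations of the machine on the empty input. Write $C_0$ with a blank on each side of the head, and add one blank at each end in every step.

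Define a deterministic finite transducer with initial output $C_0\#$. On reading a cell, it writes the updated content of the previous cell, or a blank at the start of a configuration. On reading $\#$, it writes the updated last cell, a blank and $\#$. It is undefined on a halting state. Let $f(x)$ be its total output on $x$. Then $|f(x)|>|x|$ whenever $f(x)$ is defined.

Call $x$ *valid* if it is a prefix of $f(x)$. If $xa$ is valid, then $xa$ is already a prefix of $f(x)$. So the valid strings are closed under prefixes, and there is at most one of each length. They are prefixes of $z=C_0\#C_1\#\cdots$. If the machine halts, there are finitely many. Otherwise all the prefixes of $z$ are valid, and $z$ is infinite and not ultimately periodic.

Let $\tilde x$ be the reversal of $x$, written in a disjoint copy of the alphabet. With new letters $1$, $2$ and $c$, put
$$L=\{1\,\tilde x\,c\,x\,1\}\ \cup\ \{2\,\tilde x\,c\,f(x)\,2\},$$
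where $x$ ranges over all strings in the first set, and over the domain of $f$ in the second. The automaton pushes $\tilde x$, and then pops it while checking the right half in the way indicated by the first letter.

*The machine halts.* Let $m$ exceed the length of every valid string. Take the following rules, and remove the useless ones:

- $A\to\tilde xcx$ for $|x|=m$, and $A\to\tilde aAa$ for each letter $a$;
- $B_q\to\tilde xcf(x)$ for $|x|=m$, where $q$ is the state reached on $x$;
- $B_{q'}\to\tilde aB_qv$ for each transition from $q$ to $q'$ that reads $a$ and writes $v$;
- $S\to1A1$, $S\to2B_q2$, and $S\to s$ for each sentence $s$ with $|x|<m$.

This grammar generates $L$. We claim that, in any string derived from a non-terminal, the only right side that occurs is that of the last rule applied. Each such string, and each right side, has exactly one center, which is $c$ or a non-terminal. If it is a non-terminal, the letter on its left determines the rule. If it is $c$, a short sentence can only match the whole string. In the other cases, the $m$ letters on the left determine $x$, and $\tilde xcx$ and $\tilde xcf(x)$ cannot both occur because $x$ is not valid. This proves the claim.

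So derivations can be undone in only one way, and the grammar is unambiguous. If $X\Rightarrow^*\alpha\beta\gamma$ and $Y\Rightarrow^*\beta$, undoing the second derivation undoes the last steps of the first one. Hence the grammar is UNTS and UWNTS.

For the rewriting system, fix a yield $v_Y$ of each $Y\ne S$, and take $m'$ greater than all the lengths $|v_Y|$. Use the rules $u\to v_Y$, where $u$ is a yield of $Y$ with $m'$ letters before $c$. They reduce length. Two left sides can overlap only with their centers aligned, and for distinct rules this would give a valid string of length $m'$. So the system is confluent. By the NTS property, the rules preserve $L$ in both directions, and only finitely many sentences cannot be reduced. Thus $L$ is Church-Rosser congruential.

*The machine does not halt.* Pad the sentences with any fixed numbers of symbols $\bullet$, possibly none. Call a pair $(u,v)$ with $u\ne v$ *safe* if replacing an occurrence of $u$ by $v$ always maps a sentence to a sentence.

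If $L$ belonged to one of the classes of part 2, a finite set of safe pairs would apply to all long sentences. For a congruential language, take the generators in both directions, and note that only finitely many sentences lie in finite classes. For the grammars, a long sentence has a proper constituent of bounded length that is longer than the shortest yield of its non-terminal. Replacing it by that yield, in its $k,l$-context where required, is safe.

Let $z_n$ be the prefix of $z$ of length $n$. Some safe pair $(u,v)$ then applies to $s_n=1\tilde z_ncz_n1$ for infinitely many $n$. If $u$ did not contain $c$, the replacement would leave $c$ and one half of $s_n$ intact. That half determines the sentence, so $u=v$. Hence $u=\tilde z_icz_j$ for some $i,j$, and $v=\tilde xcy$ for some strings $x,y$.

Write $z=z_iz'=z_jz''$. Applying the pair to $s_n$ and letting $n$ grow gives $xz'=yz''$. Call this infinite string $\zeta$.

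The pair also applies to $2\tilde z_ncf(z_n)2$ for large $n$, because $f(z_n)$ is a prefix of $z$. The result is a sentence $2\tilde tcf(t)2$ in which both $t$ and $f(t)$ are prefixes of $\zeta$. So $\zeta$ has arbitrarily long valid prefixes, and $\zeta=z$. Since $z$ is not ultimately periodic, $xz'=z_iz'$ forces $x=z_i$, and likewise $y=z_j$. Thus $u=v$, a contradiction. □

## 6 Discussion

Our bounds concern representation and do not provide a learning algorithm. They are limits for long sentences, and we give no rate in $k$. The exact value $1/d$ is for the labeled $F_1$ on unambiguous binary irreducible PCFGs. For the unlabeled $F_1$ used in [14], we have the lower bound of Theorem 2(a), which is attained in Theorem 4 and gives the optimum when $d=1$. We do not know whether the degree of an unambiguous PCFG is computable.

The closest analogues of Theorem 1 that we know are finite-state: the degree of a finite-to-one factor code [13, Chap. 9], and the class degree of Allahbakhshi and Quas [2]. We borrow the name from them. There, a finite state separates the past from the future. A context-free source has an unbounded stack instead, and Lemma 4 takes the place of that finiteness. The argument that the atoms have equal weight is the classical one for ergodic extensions, due to Rokhlin.

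Li and Risteski [12] exhibited PCFGs whose best parses cannot be represented by certain parsers with limited context. El Alaoui and Montanari [6] proved that local estimation is nearly optimal on amenable graphs, when the graph is known and a small fraction of the hidden labels is revealed. Here the tree itself is hidden and nothing is revealed, and the degree bounds the resulting loss.

Kanazawa and Kappé [10] showed that it is decidable whether a given deterministic grammar is Clark-congruential. That class of languages lies between the NTS and the congruential ones, so Theorem 7 shows that the same question about the language is undecidable.
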